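# Blind Separation of N Symmetric Sources Needs N(N−1)/2 + 1 Continuous Trials in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

An algebraic solution of the source separation problem reads the $N$ sources from the eigenvectors of one matrix computed from the data. It fails when two eigenvalues coincide, and the usual remedy is to try another matrix. We determine how many matrices must be kept in reserve so that one of them works for every mixture.

Let $d=N(N-1)/2$. For identically distributed symmetric sources, any $d$ matrices that depend continuously on the data distribution fail together on some orthogonal mixture. On the other hand, $d+1$ matrices suffice whenever, at a given order $k\ge3$, at most one source cumulant vanishes. If the matrices must be fourth-order cumulants contracted with fixed positive definite weights, and the kurtoses are unknown and non zero, the exact number is $N(N+1)/2$.

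We also prove quadratic lower bounds without the symmetry assumption, find the optimal tail exponent of the eigenvalue gap for Lipschitz statistics, and give a trade-off for joint diagonalization. The number $d+1$ also governs restarts of gradient descent, for analytic costs whose non-separating critical points are strict saddles.

## Introduction

After whitening, blind source separation (**BSS**) is the search for an orthogonal matrix. The simplest methods build a symmetric matrix that is diagonal in the unknown basis, and then diagonalize it. Cardoso's fourth-order method [4] is the standard example.

Nadal and Parga [16] put several such *algebraic solutions* in a common framework and stressed their shared weakness: sources with equal statistics give equal eigenvalues. They also suggested replacing the weight $\sum_i h_i^2$ of the fourth-order method by a more general function $Q$, provided the resulting $N$ numbers are distinct for every orthogonal mixture. They observed that this condition is hard to verify.

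Later work avoids the difficulty in two ways. One can diagonalize many matrices jointly [5]. One can also draw the matrix at random from a family of cumulant slices or of Hessians of the log characteristic function [7, 11, 23]. For a *fixed* mixture, a random matrix works with probability one. This does not say how long a list of matrices must be to serve *all* mixtures, nor whether a well designed nonlinear statistic could shorten it.

We answer both questions. The optimal length is $N(N-1)/2+1$, and no continuous statistic does better. The lower bound holds even if the sources share one symmetric law that is known in advance. The reason is that a successful trial does more than separate the sources: it puts them in an order. Indistinguishable sources cannot be ordered continuously, and the number of discontinuous cases required can be computed exactly.

Section 1 states the problem and this topological fact, which is proved in the Appendix. Section 2 treats single matrices and compares the results with earlier work. Section 3 treats joint diagonalization, and section 4 treats adaptive algorithms. All statements concern exact averages rather than finite samples.

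## 1 Linear mixtures and trials

### 1.1 Statement of the problem

We observe $\mathbf S=\mathbf M\boldsymbol\sigma$, where $\mathbf M$ is invertible and the $N\ge2$ real sources $\sigma_a$ are independent, centered and of unit variance. If $\mathbf C_0$ is the covariance of $\mathbf S$, the whitened data are

$$\mathbf h^0=\mathbf C_0^{-1/2}\mathbf S=\mathbf X\boldsymbol\sigma,\qquad \mathbf X\in O(N). \tag{1}$$

We want the columns $\mathbf x_1,\dots,\mathbf x_N$ of $\mathbf X$, up to signs and order. We write $\zeta_k^a=\langle\sigma_a^k\rangle_c$ for the source cumulants.

A *rule* $\mathbf A$ associates a real symmetric $N\times N$ matrix to the law of the data. It is *continuous* if, for fixed source laws, this matrix is a continuous function of $\mathbf X$. Any continuous function of finitely many moments qualifies. Put

$$\lambda_a(\mathbf X)=\mathbf x_a^T\mathbf A\,\mathbf x_a . \tag{2}$$

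The rule *succeeds* at $\mathbf X$ if $\mathbf A$ is diagonal in the basis $(\mathbf x_a)$ and the $\lambda_a$ are distinct. This is exactly the case in which its eigenvectors determine the sources. Otherwise it *fails*.

Our lower bounds do not assume that $\mathbf A$ is diagonal in that basis. They use only orthogonal $\mathbf M$, so access to the unwhitened data does not help.

### 1.2 Reducing the problem to ranking the sources

Suppose that the sources are identically distributed (i.i.d.). We distinguish two cases, each with a group $\Gamma$ and an integer $n$:

$$
\begin{array}{lll}
\text{symmetric law:} & \Gamma=\text{sign-permutation matrices}, & n=d:=N(N-1)/2;\\[2pt]
\text{arbitrary law:} & \Gamma=\text{permutation matrices}, & n=s(2s+1),\ \ s=\lfloor N/3\rfloor .
\end{array} \tag{3}
$$

In the second case $n\sim 2N^2/9$.

For $g\in\Gamma$, define the permutation $\pi_g$ by $g\mathbf e_a=\pm\mathbf e_{\pi_g(a)}$. The mixtures $\mathbf X$ and $\mathbf Xg$ give the same data law. Hence every rule satisfies

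$$\lambda_a(\mathbf Xg)=\lambda_{\pi_g(a)}(\mathbf X). \tag{4}$$

Let $U\subset O(N)$ be invariant under right multiplication by $\Gamma$. A *ranking* on $U$ is a locally constant map $\mathbf X\mapsto\nu_{\mathbf X}$ from $U$ to the permutations of $\{1,\dots,N\}$ such that

$$\nu_{\mathbf Xg}(a)=\nu_{\mathbf X}(\pi_g(a)).$$

For example, take continuous functions obeying (4). On the set where they are distinct, sorting them gives a ranking.

**Proposition 1** *Let $(\Gamma,n)$ be as in (3), and let $1\le t\le n$. Suppose that each of the invariant sets $U_1,\dots,U_t$ carries a ranking, and put $Z=O(N)\setminus\bigcup_jU_j$. Then:*

- *(i) $Z$ is not empty.*
- *(ii) For $0<\delta\le1$, a Haar-distributed orthogonal matrix lies within Frobenius distance $\delta$ of $Z$ with probability at least $c_N\delta^t$. The constant $c_N>0$ depends only on $N$.*

The full proof is in the Appendix. In the symmetric case the idea is as follows. Unordered orthogonal frames of lines form a manifold of dimension $d$. At each frame, a symmetric matrix splits into a diagonal part and an off-diagonal part. A matrix with simple spectrum has exactly one eigenframe, so the off-diagonal bundle has a non zero characteristic class of degree $d$. This class is determined by the diagonal bundle, which records only how the sources are permuted. If $d$ rankings covered all frames, the class would come from a space of dimension $d-1$, and would vanish.

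## 2 Algebraic solutions using one matrix at a time

### 2.1 Arbitrary continuous statistics

We first describe the rules that attain the bound. Fix $k\ge3$ and assume:

$(H_k)$ *The sources have finite moments of order $k$, and at most one of the $\zeta_k^a$ is zero.*

The sources need not be identically distributed here. The cumulant tensor of order $k$ of $\mathbf h^0$ is $\sum_a\zeta_k^a\,\mathbf x_a^{\otimes k}$. Let $\mathcal D$ be the space spanned by the identity and by the matrices obtained from this tensor by fixing $k-2$ indices.

Contracting the tensor with $\mathbf x_a^{\otimes(k-2)}$ gives $\zeta_k^a\mathbf x_a\mathbf x_a^T$. If one cumulant vanishes, the identity supplies the missing projector. Therefore

$$\mathcal D=\operatorname{span}\{\mathbf x_a\mathbf x_a^T:\ a=1,\dots,N\}. \tag{5}$$

For $k=4$ and non zero kurtoses, this is the span of the eigen-matrices of [5].

The generators of $\mathcal D$ are continuous in the cumulants and their span has constant dimension. So the orthogonal projector $\Pi$ onto $\mathcal D$ is a continuous function of the cumulants. Each fixed symmetric matrix $\mathbf B$ thus defines a continuous rule

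$$\Pi(\mathbf B)=\sum_a(\mathbf x_a^T\mathbf B\mathbf x_a)\,\mathbf x_a\mathbf x_a^T. \tag{6}$$

**Theorem 1**

- *(i) Let the sources be i.i.d., and let $n$ be as in (3). For any $t\le n$ continuous rules there is an orthogonal mixture at which all of them fail.*
- *(ii) Almost every list of symmetric matrices $\mathbf B_1,\dots,\mathbf B_{d+1}$ has the following property. For all sources satisfying $(H_k)$ and every invertible mixture, at least one of the rules $\Pi(\mathbf B_j)$ succeeds.*

*In particular, for even $k$, the least number of continuous rules that serves all mixtures of all sources satisfying $(H_k)$ is exactly $d+1$.*

*Proof.* For (i), let $U_j$ be the set where the numbers (2) of rule $j$ are distinct, and apply Proposition 1(i).

For (ii), fix a pair $a_j\ne b_j$ for each $j=1,\dots,t$. Consider the map with components

$$\Phi_j(\mathbf X;\mathbf B_1,\dots,\mathbf B_t)=\operatorname{Tr}\big[\mathbf B_j(\mathbf x_{a_j}\mathbf x_{a_j}^T-\mathbf x_{b_j}\mathbf x_{b_j}^T)\big]. \tag{7}$$

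For fixed $\mathbf X$, the component $\Phi_j$ is a non zero linear form in $\mathbf B_j$. Hence $\Phi$ is a submersion. By the parametric form of Sard's theorem, for almost every list, $0$ is a regular value of $\mathbf X\mapsto\Phi\in\mathbb R^t$. There are finitely many choices of pairs, so this holds for all choices at once.

When $t=d+1>\dim O(N)$, a regular value is not attained. So no mixture gives a repeated eigenvalue in every matrix of the list.

For the last assertion, apply (i) to a symmetric law with non zero cumulant of order $k$, such as the uniform law. ∎

We add two remarks.

1. The numbers $\langle Q(\sigma_a\mathbf x_a)\sigma_a^2\rangle$ considered in [16] obey (4) for i.i.d. sources. Take a symmetric law with all moments finite. No list of $d$ polynomials $Q$ then contains, for every $\mathbf X$, one that makes these numbers distinct. Almost every list of $d+1$ quadratic forms does.

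2. Suppose that a method draws its rule uniformly from a list of $T$ continuous rules. For i.i.d. symmetric sources, its failure probability on the worst mixture is at least $\min(1,d/T)$. Under $(H_k)$, almost every list of the form (6) attains this value.

### 2.2 Fourth-order cumulants with positive weights

The rules (6) are nonlinear in the cumulants. The direct extension of Cardoso's method is linear. It uses a positive definite weight $\mathbf B$ in place of the identity:

$$
\begin{aligned}
\mathbf C_4(\mathbf B)_{ii'}&=\sum_{l,l'}B_{ll'}\langle h_i^0h_{i'}^0h_l^0h_{l'}^0\rangle_c,\\
\mathbf C_4(\mathbf B)&=\sum_a\zeta_4^a(\mathbf x_a^T\mathbf B\mathbf x_a)\,\mathbf x_a\mathbf x_a^T.
\end{aligned} \tag{8}
$$

This restriction costs exactly $N-1$ further trials.

**Theorem 2**

- *(i) Let $\mathbf B_1,\dots,\mathbf B_t$ be positive definite, with $t<N(N+1)/2$. There is an orthogonal mixture of symmetric sources with positive kurtoses for which every $\mathbf C_4(\mathbf B_j)$ has a repeated eigenvalue.*
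- *(ii) For almost every list of $N(N+1)/2$ positive definite matrices, some $\mathbf C_4(\mathbf B_j)$ succeeds for every invertible mixture of sources satisfying $(H_4)$.*

*Proof.* For (i), we may take $t=(N-1)+d$. We use the kurtoses to defeat the first $N-1$ matrices, and the mixture to defeat the other $d$.

Write $b_{ja}=\mathbf x_a^T\mathbf B_j\mathbf x_a>0$. Following the tropical Cramer rule [17], set

$$z_a(\mathbf X)=\max_{\tau}\prod_{j=1}^{N-1}b_{j\tau(j)}, \tag{9}$$

where $\tau$ runs over the bijections from $\{1,\dots,N-1\}$ to $\{1,\dots,N\}\setminus\{a\}$.

Fix $i\le N-1$. Let $a$ maximize $z_ab_{ia}$, let $\tau$ attain (9) for this $a$, and put $a'=\tau(i)$. Changing the value $\tau(i)$ to $a$ gives a bijection that omits $a'$. Hence $z_{a'}b_{ia'}\ge z_ab_{ia}$, and the maximum is attained twice. So if $\zeta_4^a=z_a(\mathbf X)$, each of the first $N-1$ matrices has a repeated eigenvalue, whatever $\mathbf X$ is.

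For each of the remaining $d$ indices $j$, the functions $z_a(\mathbf X)b_{ja}$ are continuous and obey (4) for all sign-permutations. Proposition 1(i) gives an $\mathbf X$ at which each of these $d$ families contains two equal values.

Finally, the kurtoses $z_a(\mathbf X)$ can be realized. A variable equal to $\pm p^{-1/2}$ with probability $p/2$ each, and to zero otherwise, has unit variance and fourth cumulant $1/p-3$.

For (ii), normalize $\boldsymbol\zeta=(\zeta_4^a)_a$ to unit length. The admissible pairs $(\mathbf X,\boldsymbol\zeta)$ form a manifold of dimension $d+N-1$. Under $(H_4)$, the matrix $\zeta_4^a\mathbf x_a\mathbf x_a^T-\zeta_4^b\mathbf x_b\mathbf x_b^T$ is non zero for $a\ne b$. The argument following (7) therefore applies with $t=d+N$. ∎

### 2.3 Numerical instability

Exact degeneracies may have measure zero, so we now consider small gaps. For $t$ rules with values $\lambda_a^j$, the best available gap is

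$$\Delta(\mathbf X)=\max_{j\le t}\ \min_{a\ne b}|\lambda_a^j(\mathbf X)-\lambda_b^j(\mathbf X)|. \tag{10}$$

For rules that are diagonal in the source basis, $1/\Delta$ measures the sensitivity of the eigenvectors of the best matrix to perturbations of that matrix.

**Theorem 3** *Let $\mathbf X$ be Haar distributed.*

- *(i) Let the sources be i.i.d., let $1\le t\le n$, and suppose that all $\lambda_a^j$ are $L$-Lipschitz in $\mathbf X$. Then, for $0<\varepsilon\le L$,*
$$\Pr(\Delta\le\varepsilon)\ge c'_N(\varepsilon/L)^t,$$
*with $c_N'>0$ depending only on $N$. In particular $\Delta^{-t}$ has infinite mean.*
- *(ii) Under $(H_k)$, for $t\le d$ and almost every list of $t$ rules (6), one has $\Pr(\Delta\le\varepsilon)=O(\varepsilon^t)$ as $\varepsilon\to0$.*
- *(iii) Under $(H_k)$, there are $2d$ rules (6), with $\mathbf B_j$ of operator norm at most $1$, such that $\Delta\ge N^{-5}/1056$ for every mixture.*

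*Proof.* (i) Define $U_j$ as in Theorem 1. Then $\Delta=0$ on $Z$, and $\Delta$ is $2L$-Lipschitz. Apply Proposition 1(ii) with $\delta=\varepsilon/(2L)$.

(ii) The event $\Delta\le\varepsilon$ is the union, over the choices of pairs, of the events $\|\Phi\|_\infty\le\varepsilon$, with $\Phi$ as in (7). Since $0$ is a regular value and $O(N)$ is compact, $\Phi(\mathbf X)$ has a bounded density near $0$.

(iii) Let $\mathbf B=(\Xi+\Xi^T)/2$, where $\Xi$ has independent standard Gaussian entries. For fixed $\mathbf X$, the numbers $\mathbf x_a^T\mathbf B\mathbf x_a$ are independent standard Gaussians. Their smallest spacing is at most $2\gamma$ with probability at most $2d\gamma/\sqrt\pi$.

The mean of $\|\Xi\|$ is at most $2\sqrt N$, so the event $\|\mathbf B\|\le4\sqrt N$ has probability at least $1/2$. Conditioned on this event, the preceding probability is at most $2N^2\gamma/\sqrt\pi$. Draw $2d$ independent matrices from the conditioned law.

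Signs of columns do not matter, so we may take $\mathbf X\in SO(N)$. The exponential maps the antisymmetric matrices of norm at most $\pi$ onto $SO(N)$, and it is 1-Lipschitz there in operator norm. Hence $SO(N)$ has an $\eta$-net with at most $(1+2\pi/\eta)^d$ points.

Take $\gamma=N^{-9/2}/264$ and $\eta=\gamma/(16\sqrt N)$. Moving $\mathbf X$ by $\eta$ changes $\Delta$ by at most $\gamma$. The probability that $\Delta\le2\gamma$ at some point of the net is at most

$$\Big(\frac{33\pi\sqrt N}{\gamma}\Big)^{d}\Big(\frac{2N^2\gamma}{\sqrt\pi}\Big)^{2d}=(132N^{9/2}\gamma)^d=2^{-d}.$$

So some list has $\Delta\ge\gamma$ everywhere. Divide its matrices by $4\sqrt N$. ∎

Thus, for i.i.d. symmetric sources satisfying $(H_k)$, the best tail exponent is exactly $t$ for every $t\le d$. At $t=d+1$ the gap can be bounded away from zero, and at $t=2d$ the bound can be made inverse polynomial in $N$.

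### 2.4 Comparison with earlier results

The closest negative result we know is due to Beltrán, Breiding and Vannieuwenhoven [1]. They prove that tensor decomposition through one fixed linear matrix pencil is unstable on an open set of inputs. They also bound from below the tail of the condition number for random tensors. Their results concern general third-order tensors and floating-point error, whereas ours concern eigenvalue gaps after whitening. In that setting, Theorems 1 and 3 show that the obstruction persists for nonlinear statistics and for quadratically many attempts, and they locate the point where it ends.

In topological terms, Proposition 1(i) and Theorem 1(ii) say that the covering of the unordered real flag manifold by the ordered one has Schwarz genus [18] exactly $d+1$. The use of this genus to bound the branching of algorithms is due to Smale [20], and was developed for root finding by Vassiliev [22].

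The non-vanishing of the top class of the off-diagonal bundle is known. It underlies the theorems of Rattray and Makeev, see Blagojević and Karasev [2], and Musin [15] proves it by the eigenframe count that we repeat in the Appendix. The cohomology of unordered flag manifolds is studied in [8].

The zero theorems of [2, 15] concern one equation for each pair of frame vectors. Here, by contrast, each of $d$ unrelated matrices must have a collision at some unspecified pair. The link is that the same class comes from the symmetric group alone. We have not found the resulting genus, or its consequences for BSS, in the literature.

## 3 Diagonalizing several matrices jointly

Now let each trial consist of $r$ continuous rules. Source $a$ receives the vector $\boldsymbol\lambda_a\in\mathbb R^r$ of its $r$ values (2). The trial succeeds if its matrices are diagonal in the source basis and these $N$ vectors are distinct. This includes methods that use a second matrix to split a degenerate eigenspace of the first.

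**Theorem 4**

- *(i) For i.i.d. symmetric sources, any $t\le (N^2-1)/(3r)-N$ trials of $r$ continuous rules fail together at some orthogonal mixture.*
- *(ii) Under $(H_k)$, if $t>N(N-1)/(2r)$, almost every choice of $t$ trials of $r$ rules (6) contains a successful trial for every invertible mixture.*

*Proof.* Part (ii) is the argument following (7), with $rt>d$ equations.

For (i), take an orthonormal basis $\mathbf y_1,\dots,\mathbf y_N$ and set

$$\mathbf x_{2i-1}=\frac{\mathbf y_{2i-1}+\mathbf y_{2i}}{\sqrt2},\qquad 
\mathbf x_{2i}=\frac{\mathbf y_{2i-1}-\mathbf y_{2i}}{\sqrt2},\qquad i\le N/2 .$$

If $N$ is odd, set $\mathbf x_N=\mathbf y_N$.

Let $F_N$ be the manifold of ordered frames of orthogonal lines $\mathbb R\mathbf y_a$. Let $L_a$ be its tautological line bundles, and let $u_a=w_1(L_a)$, in cohomology mod 2.

Reversing $\mathbf y_{2i-1}$ or $\mathbf y_{2i}$ exchanges $\mathbf x_{2i-1}$ and $\mathbf x_{2i}$ up to sign. By (4), the difference $\lambda_{2i-1}-\lambda_{2i}$ of any rule is therefore odd in these two vectors and even in the others. It is a section of $L_{2i-1}\otimes L_{2i}$. If we assign $m_i$ rules to pair $i$, all these sections have a common zero provided that

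$$\prod_i(u_{2i-1}+u_{2i})^{m_i}\ne0, \tag{11}$$

because this product is the top Stiefel–Whitney class of the sum of their bundles [14].

Let $q(p)$ be the largest power of two smaller than $p$, and let $p_i=N-2i+2$. We claim that (11) holds whenever $m_i\le2q(p_i)-2$ for all $i$.

The case of one pair is a classical height computation (see [21]). Consider the manifold of ordered pairs of orthogonal lines in $\mathbb R^p$, with classes $u,v$. Here $u^p=v^p=0$, and both $u^{p-1}v^{p-2}$ and $u^{p-2}v^{p-1}$ equal the top class. With $q=q(p)$,

$$(u+v)^{2q-2}u^{p-q}v^{p-q-1}=\sum_{l=0}^{q-1}u^{p-q+2l}\,v^{p+q-3-2l}. \tag{12}$$

A term survives only if $q-2\le2l\le q-1$. Exactly one $l$ satisfies this, so (12) is the top class.

The manifold $F_N$ fibers over the space of its first two lines, with fiber $F_{N-2}$. The top class of the base, multiplied by a class that restricts to the top class of the fiber, is non zero. By induction, the product of the classes (12) for $p=p_1,p_2,\dots$ is non zero. The class (11) divides this product, which proves the claim.

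We can therefore defeat $\lfloor(2q(p_i)-2)/r\rfloor$ trials with pair $i$, for all $i$ simultaneously. The total is at least

$$\sum_i\Big(\frac{2q(p_i)}r-2\Big)\ \ge\ \frac1r\sum_{p=2}^Nq(p)-N\ \ge\ \frac{N^2-1}{3r}-N .$$

The first inequality uses that $q$ is nondecreasing. For the second, $\sum_{p=2}^Nq(p)$ equals the convex function $(N^2-1)/3$ when $N$ is a power of two, and is linear between consecutive powers. ∎

For $r=o(N)$, the least total number $rt$ of matrices thus lies between $(1/3-o(1))N^2$ and $(1/2+o(1))N^2$. It remains of order $N^2$ for all $r\le N/4$.

Some restriction on $r$ is necessary. The $2N-1$ coefficients of the polynomial $(\sum_ix_iz^{i-1})^2$ are quadratic forms that determine $\mathbf x$ up to sign, as in Hopf's construction [9]. Used in (6), they give a single trial that always succeeds.

## 4 Adaptive algorithms

### 4.1 Algorithms with branching

The lower bound does not depend on the use of eigenvectors. Say that a filter $\mathbf J$ *assigns the sources* if each row of $\mathbf{JX}$ has a unique entry of largest modulus, and these entries lie in different columns. This is much weaker than separation.

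**Theorem 5** *Let the sources be i.i.d., and let $n$ be as in (3). Suppose that an algorithm computes, from the data law, a filter that assigns the sources for every orthogonal mixture. If the data laws can be split into $t$ classes on each of which the filter is continuous in $\mathbf X$, then $t\ge n+1$.*

*Proof.* Give source $a$ the rank $i$ if it dominates row $i$. On each class this is locally constant. It is a ranking because the filter is the same at $\mathbf X$ and at $\mathbf Xg$. Apply Proposition 1(i). ∎

For example, for symmetric sources, a computation tree made of continuous operations and tests needs at least $d+1$ leaves.

### 4.2 Restarts of gradient descent

As in [16], let the output be $\mathbf h=\mathcal O\mathbf h^0$, and let the orthogonal matrix $\mathcal O$ follow the negative gradient of a cost that depends on the law of $\mathbf h$. For fixed sources the cost is a function $\mathcal E(\mathbf R)$ of $\mathbf R=\mathcal O\mathbf X$. The matrix $\mathbf R$ then follows the gradient flow of $\mathcal E$ on $O(N)$, for the Frobenius metric. A run *succeeds* if $\mathbf R$ converges to a sign-permutation.

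**Theorem 6** *Let the sources be i.i.d. Suppose that $\mathcal E$ is real analytic and that every sign-permutation is a nondegenerate local minimum.*

- *(i) For any $t\le n$ initial filters, which may depend continuously on the data law, there is an orthogonal mixture at which no run succeeds.*
- *(ii) Suppose also that the Hessian of $\mathcal E$ has a negative eigenvalue at every other critical point. Then almost every list of $d+1$ fixed initial filters contains a successful one for every mixture.*

*Under these hypotheses the exact number of starts for a symmetric law is $d+1$.*

*Proof.* (i) The basins of the sign-permutations are open and disjoint. So the limit of run $j$ is locally constant on the set $U_j$ of mixtures where that run succeeds. For $g\in\Gamma$ we have $\mathcal E(\mathbf Rg)=\mathcal E(\mathbf R)$, and the initial filter is the same at $\mathbf X$ and $\mathbf Xg$. Replacing $\mathbf X$ by $\mathbf Xg$ therefore multiplies the limit on the right by $g$. The output to which each source goes is thus a ranking on $U_j$, and Proposition 1(i) applies.

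(ii) Let $\Sigma$ be the set of initial values of $\mathbf R$ from which the run fails. We describe it by the argument of [12].

Every trajectory of an analytic gradient flow on a compact manifold converges to a critical point [13]. Apply the center-stable manifold theorem [19, Theorem III.7] to the time-one map. Each non-separating critical point then has a neighborhood with this property: the points whose forward orbits stay in it lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover these critical points. Taking preimages under the iterates of the time-one map, we see that $\Sigma$ lies in a countable union of $C^1$ submanifolds of dimension at most $d-1$.

A list that fails at some $\mathbf X$ has the form $(\mathbf R_1\mathbf X^T,\dots,\mathbf R_{d+1}\mathbf X^T)$ with all $\mathbf R_j\in\Sigma$. Such lists lie in countably many $C^1$ images of manifolds of dimension at most

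$$d+(d+1)(d-1)=d(d+1)-1 .$$

They have measure zero in $O(N)^{d+1}$. ∎

The usual kurtosis cost satisfies all these hypotheses when the common kurtosis is non zero. It is a negative multiple of $f(\mathbf R)=\sum R_{ia}^4$, whose landscape is known; see Jin [10], who uses a rank-two escape direction. We give the short check.

For antisymmetric $\Omega$, one has $f(e^\Omega)=N-2\|\Omega\|_F^2+o(\|\Omega\|_F^2)$, which gives nondegeneracy.

At any other critical point, let $c=R_{ia}$ have the largest modulus among the entries of modulus less than one. Let $\mathbf v$ be column $a$. Let $\beta\le2c^2(1-c^2)$ be the sum of the fourth powers of the other entries in row $i$ and column $a$. Take $\Omega=\mathbf e_i\mathbf v^T-\mathbf v\mathbf e_i^T$.

Criticality means that $(R_{jb}^3)\,\mathbf R^T$ is symmetric, and this gives $\sum_{j,b}R_{jb}^3(\Omega^2\mathbf R)_{jb}=-\beta$. The second derivative of $f(e^{\theta\Omega}\mathbf R)$ at $\theta=0$ is then

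$$12\sum_{j,b}R_{jb}^2(\Omega\mathbf R)_{jb}^2-4\beta\ \ge\ 12c^2(1-c^2)^2+(12c^2-4)\beta\ >\ 0 .$$

## 5 Conclusion

The weakness of algebraic solutions noted by Nadal and Parga cannot be removed by a better choice of continuous statistic. For i.i.d. symmetric sources with a non zero higher cumulant, exactly $N(N-1)/2+1$ trial matrices are needed to serve every mixture. The same number of starts is necessary and sufficient for gradient descent under the hypotheses of Theorem 6. For fourth-order cumulants with positive definite weights and unknown non zero kurtoses, the number is $N(N+1)/2$.

Two constants remain undetermined. For i.i.d. skewed sources, our bounds are asymptotically $2N^2/9$ and $N^2/2$. For trials of a fixed number $r\ge2$ of matrices, they are $N^2/(3r)$ and $N^2/(2r)$.

## Appendix: proof of Proposition 1

Let a finite group $G$ act freely by isometries on a closed Riemannian manifold $Y$ of dimension $n$. Call an invariant subset *trivial* if it has a continuous equivariant map to $G$. Call the action *essential* if, for some prime $p$, the classifying map $Y/G\to BG$ is non zero on $H^n(\,\cdot\,;\mathbb F_p)$.

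We first draw two consequences of essentiality. We then prove essentiality in the two cases of (3).

**Step 1. An essential $Y$ is not a union of $n$ trivial sets.** This is Schwarz's argument [18].

Let $U$ be a nonempty trivial set, and let $U_g$, $g\in G$, be the fibers of its map to $G$. Each point of $U_g$ is at positive distance from the other fibers. The sets

$$\{y:\ \operatorname{dist}(y,U_g)<\operatorname{dist}(y,U_{g'})\text{ for all }g'\ne g\}$$

are open and disjoint, contain the $U_g$, and are permuted by $G$. So every trivial set lies in an open trivial set.

Suppose that $n$ open trivial sets cover $Y$. An invariant partition of unity then gives an equivariant map from $Y$ to the join of $n$ copies of $G$. This join is a free $G$-complex of dimension $n-1$. The classifying map factors up to homotopy through its quotient, so it vanishes in degree $n$. This contradicts essentiality.

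**Step 2. The volume bound.** Suppose that $Y$ is essential, and that $Z$ is the complement of a union of $t\le n$ trivial sets. By Step 1, $Z$ is not empty. We show that its $\delta$-neighborhood has volume at least $c\,\delta^t$ for $\delta\le1$, where $c$ depends only on $Y$ and $G$. We use a randomly shifted grid, in the manner of [6].

Fix a smooth 1-Lipschitz embedding of $Y/G$ in some $\mathbb R^D$. Choose $\rho>0$ so small that the covering $Y\to Y/G$ has a section over the part of $Y/G$ in any cube of side $\rho$.

Put $\ell=n-t$, and take a maximal $\delta$-separated set of $m$ points in $Z/G$. The Euclidean balls of radius $\delta$ around these points cover $Z/G$.

Shift the cubic grid of mesh $\rho$ uniformly at random. A given ball meets a face of codimension at least $\ell$ only if $\ell$ coordinates of its center are within $\delta$ of grid values. This has probability at most $\binom D\ell(2\delta/\rho)^\ell$.

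Suppose that $m\binom D\ell(2\delta/\rho)^\ell<1$. Then, for some shift, $Z/G$ lies in the open faces of codimensions $0,\dots,\ell-1$. The open faces of a given codimension are disjoint and are relatively open in their union. The part of $Y$ above that union is therefore trivial. So $Y$ is a union of $t+\ell=n$ trivial sets, contrary to Step 1.

Hence $m\ge c_1\delta^{-\ell}$. The Riemannian balls of radius $\delta/2$ around the $m$ points are disjoint, and each has volume at least $c_2\delta^n$. Their total volume is at least $c_1c_2\delta^t$.

**Step 3. Symmetric sources.** Let $Y=F_N$ be the quotient of $O(N)$ by the changes of sign of columns, and let $G=S_N$ permute the lines. Then $\dim Y=d$. We show that this action is essential for $p=2$.

Over $Y/G$, the spaces $\mathcal D$ of (5) form a subbundle of the product bundle whose fiber is the space of symmetric matrices. The basis $(\mathbf x_a\mathbf x_a^T)$ is permuted by $G$. So $\mathcal D$ is the bundle associated with the permutation representation, and its Stiefel–Whitney classes come from $BG$.

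The orthogonal complement $\mathcal D^\perp$ has rank $d$. By the Whitney formula [14], $w(\mathcal D^\perp)=w(\mathcal D)^{-1}$. Thus $w_d(\mathcal D^\perp)$ also comes from $BG$.

It remains to see that this class is non zero, which we do as in [15]. Project $\Lambda=\operatorname{diag}(1,\dots,N)$ onto $\mathcal D^\perp$. This section vanishes only at the frame of coordinate axes, which is a single point of $Y/G$.

Near that point write $\mathbf X=e^\Omega$, with $\Omega$ antisymmetric. The components of the section are

$$(\mathbf X^T\Lambda\mathbf X)_{ab}=(a-b)\Omega_{ab}+O(\|\Omega\|^2),\qquad a<b .$$

So the zero is transverse. The top Stiefel–Whitney class counts transverse zeros mod 2, hence $w_d(\mathcal D^\perp)\ne0$.

A ranking is unchanged by changes of sign, so it descends to an equivariant map to $S_N$. The image of each $U_j$ in $Y$ is therefore trivial. Haar measure projects to the normalized volume on $Y$, and Frobenius distance is at most geodesic distance. Steps 1 and 2 now give Proposition 1 in the symmetric case.

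**Step 4. Arbitrary sources.** Changes of sign are no longer available, and we use the prime $3$. We may assume $s\ge1$.

Split the first $3s$ indices into consecutive triples, and let $G=(\mathbb Z/3)^s$ permute each triple cyclically. Let $P_i$ be the plane of vectors supported on triple $i$ whose entries sum to zero. Let $K\cong SO(2s+1)$ be the group of rotations of

$$P_1\oplus\dots\oplus P_s\oplus\mathbb R(\mathbf e_1+\mathbf e_2+\mathbf e_3),$$

extended by the identity on the orthogonal complement. Its dimension is $s(2s+1)$. The group $G$ is the 3-torsion subgroup of the maximal torus $T=\prod_iSO(P_i)$.

We show that the action of $G$ on $K$ by right translation is essential. Cohomology now has coefficients in $\mathbb F_3$.

The bundle $K/G\to K/T$ is pulled back from $BG\to BT$, and its fiber is the $s$-torus $T/G$. The map $\pi_1(T/G)\to G$ is onto. So $H^1(BG)\to H^1(T/G)$ is injective, and it is bijective because both spaces have dimension $s$. It follows that $H^*(BG)\to H^*(T/G)$ is onto. By the Leray–Hirsch theorem, $H^*(K/G)$ is generated over $H^*(K/T)$ by classes from $BG$.

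By a theorem of Borel [3], for $K=SO(2s+1)$ and coefficients in a field of odd characteristic, the map $H^*(BT)\to H^*(K/T)$ is onto. Hence every class of $K/G$ comes from $BG$. This includes the top class, which is non zero because $K/G$ is closed and orientable.

Now fix $\mathbf X_0\in O(N)$. The group $G$ acts freely on the possible values of a ranking, so this finite set has an equivariant map to $G$. The sets $\{\mathbf K\in K:\mathbf X_0\mathbf K\in U_j\}$ are therefore trivial.

By Steps 1 and 2, the coset $\mathbf X_0K$ meets $Z$. Moreover, a fraction at least $c\,\delta^t$ of it lies within $\delta$ of $Z$, with $c$ independent of $\mathbf X_0$. Averaging over Haar-distributed $\mathbf X_0$ completes the proof. ∎
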